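# Finite-Population Approximations of Variational Inequalities and Capacitated Traffic Networks: Selection by Logit Rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract** In a traffic network with arc capacities, each solution of the associated variational inequality is a Wardrop equilibrium. The converse fails, and the other equilibria can be arbitrarily costly. We ask which flows survive when the network is approximated by finitely many users who change paths one at a time, sometimes err, are refused on full paths, and meet no tolls or queues. We assume Lipschitz costs, a strictly feasible flow, a start that is not gridlocked, and a common rate of comparison for all pairs of alternative paths. If the log-odds of a change are proportional to the cost saved, then the flows at which a large population can remain are exactly the solutions of the variational inequality. This holds at every positive noise level, without symmetry or monotonicity of the costs. No other positive, locally Lipschitz rule that depends only on the saving and favors improvements has this property in all networks. For costs having a convex potential of quadratic growth, the solutions are approached exponentially fast, up to a vanishing error, at a rate independent of the population size.

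**Keywords** Variational and quasi-variational inequalities · traffic networks with arc capacity constraints · finite-population approximations · equilibrium selection · logit rules

**Mathematics Subject Classification** 49J40 · 90B20 · 90C33 · 60J27 · 91A22

## 1 Introduction

Wardrop's principle [23] says that no traveler uses a path when a cheaper one is available. Beckmann, McGuire, and Winsten [1] reduced it to convex minimization for separable costs, and Smith [22] showed that for general costs it is equivalent to a variational inequality. Arc capacities destroy this equivalence. The principle then requires only that every cheaper path contain a saturated arc [5,17], while the variational inequality also requires a consistent system of multipliers on those arcs. Correa, Schulz, and Stier-Moses [5] proved that, for affine costs, solutions of the inequality cost at most $4/3$ of the optimum, whereas other equilibria admit no such bound. The multipliers are usually interpreted as tolls or queueing delays [16]; see [18] for a model that avoids them. Diem and Khanh [9] studied approximations of capacitated networks with set-valued costs and flow-dependent demands. Their Theorem 5.1 passes from a quasi-variational inequality to equilibrium flows, and their convergence results start from solutions of the approximating inequalities. This leaves open why travelers who see no multipliers should arrive at such solutions.

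We answer this question by approximating the population along with the data. Users try other paths, accept a change with a probability $a(s)$ depending on the cost saved $s$, and are refused if the new path is saturated. Without mistakes, this process stops at every equilibrium flow. Our main result, Theorem 5.1, concerns rules with mistakes, under the assumptions listed in the abstract. It says that *the flows which persist in a large population coincide, in all networks, with the solutions of the variational inequality if and only if $a(s)/a(-s)=e^{\beta s}$ for some $\beta>0$.* Probit rules, in contrast, can select arbitrarily inefficient flows. Theorem 5.2 gives convergence rates for separable nondecreasing costs. Theorem 5.3 treats users with individual revision clocks, provided that each of them has an uncapacitated alternative.

The closest earlier work is on loss networks, where calls arrive at constant rates and are lost when their route is full. Kelly [14] showed that the limiting acceptance probabilities are exponentials of the multipliers of a convex program. Hunt and Kurtz [13] described the fluid limits, and Zachary [24] proved that they converge to Kelly's point. The idea that refusals act as prices comes from these papers. In games with a potential, logit revision has a Gibbs stationary law, which concentrates at minimizers [3,19,21], and selection is known to depend on the form of the noise [4]. Kleer [15] obtained polynomial mixing bounds for a modified logit dynamics on extension-parallel networks, as well as a sampler for capacitated uniform games.

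Our chains need not be reversible, and no formula for their stationary laws is used. The main tool is an error bound, Proposition 4.1, which controls a residual of the variational inequality by the dissipation of an *arbitrary* law, uniformly in the population size. It makes it unnecessary to identify a fluid limit. We use it within the entropy method of [11], and its proof borrows the path comparison technique of [7].

Section 2 fixes notation and defines persistence. Section 3 contains two geometric lemmas. Approximations of variational inequalities on polytopes are studied in Sect. 4 and applied to traffic networks in Sect. 5. Section 6 records the limits of the results.

## 2 Preliminaries

Throughout, $I$ is a finite set, $|\cdot|$ is the Euclidean norm, $s_+:=\max\{s,0\}$, and $\mathbb E$ denotes expectation. "Lipschitz" means Lipschitz on bounded sets. The integer $N$ is the population scale and is always taken sufficiently large. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on the fixed data, but not on $N$, the time $\tau$, or the initial law.

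We use two classical facts.

- *Dickson's lemma* [8]: every subset of $\mathbb Z^I_+$ has finitely many minimal elements for the coordinatewise order.
- *Hoffman's bound* [12]: if $X=\{x\ge0\mid Bx=b\}$ is nonempty, then $\operatorname{dist}(x,X)\le C|Bx-b|$ for all $x\ge0$.

**Definition 2.1** (types of persistence) Let $x^N(\cdot)$ be continuous-time Markov chains on finite subsets of a fixed bounded set in $\mathbb R^I$. For $H\in\mathbb R^I$, $T>0$, and given initial laws, put
$$\sigma_N:=\sup_{0\le\tau\le T}\big(\mathbb E|x^N(\tau)-H|^2\big)^{1/2}.$$

(i) $H$ is *weakly persistent* iff $\liminf_N\sigma_N=0$ for some $T$ and some initial laws.

(ii) $H$ is *strongly persistent* iff there are initial laws with $\mathbb E|x^N(0)-H|\to0$, and $\sigma_N\to0$ for all such laws and all $T$.

Strong persistence implies weak persistence. When the two coincide, we say *persistent*. A point at which stationary laws of the chains concentrate is weakly persistent.

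## 3 Variational Inequalities on Polytopes

Let $B$ be an integer matrix with columns indexed by $I$ and $\ker B\cap\mathbb R^I_+=\{0\}$. Put $\Lambda:=\ker B\cap\mathbb Z^I$. Assume that the polytope $X:=\{x\in\mathbb R^I_+\mid Bx=b\}$ contains a strictly positive vector. For a Lipschitz map $g:\mathbb R^I_+\to\mathbb R^I$, consider

$$(\mathrm{VI}(g,X))\qquad\text{find }H\in X\text{ such that }\langle g(H),y-H\rangle\ge0\text{ for all }y\in X.$$

For $x\ge0$, define the gap
$$G(x):=\max\{\langle g(x),x-y\rangle\mid y\ge0,\ By=Bx\}\ge0.$$
A point $x\in X$ is an $\varepsilon$-solution in the sense of [9] iff $G(x)\le\varepsilon$.

### 3.1 A Residual Built from Lattice Directions

The intersection of $\ker B$ with a closed orthant is a rational polyhedral cone. Fix a finite set $Z\subset\Lambda\setminus\{0\}$ containing generators of all these cones (cf. [20]). Every $z\in Z$ has a negative coordinate, so we may define
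$$\lambda_z(x):=\min_{i:\,z_i<0}\frac{x_i}{|z_i|},\qquad\kappa_z(x):=(-\langle g(x),z\rangle)_+,\qquad\varphi_z:=\min\{\lambda_z,\kappa_z\},$$
and the *residual* $r:=\sum_{z\in Z}\varphi_z\kappa_z$. All these functions are Lipschitz.

**Lemma 3.1** (the residual controls the gap) *For $x,y\ge0$ with $Bx=By$,*
$$\langle g(x),x-y\rangle\le r(x)+C|x-y|\sqrt{r(x)}.\tag{1}$$
*In particular, $G^2\le Cr$ on bounded sets.*

*Proof* Write $y-x=\sum_z\theta_zz$ with $\theta_z\ge0$, using only vectors from one orthant containing $y-x$. Then $\theta_z|z_i|\le|y_i-x_i|$ for all $i$. Since $z$ is a nonzero integer vector, $\theta_z\le|x-y|$. Since $y\ge0$, also $\theta_z\le\lambda_z(x)$.

Now $\langle g(x),x-y\rangle\le\sum_z\theta_z\kappa_z$. If $\lambda_z\le\kappa_z$, then $\theta_z\kappa_z\le\varphi_z\kappa_z$. Otherwise $\theta_z\kappa_z\le|x-y|\sqrt{\varphi_z\kappa_z}$. Summation gives (1). □

### 3.2 Lattice Moves and Gridlock

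A *move* is a pair $\nu=(\nu^-,\nu^+)$ of vectors in $\mathbb Z^I_+$ with $\delta_\nu:=\nu^+-\nu^-\in\Lambda$. It is *available* at a *state* $u\in\mathbb Z_+^I$ iff $u\ge\nu^-$, and it then leads to $u+\delta_\nu$. The reverse move $\bar\nu:=(\nu^+,\nu^-)$ is available at this new state.

Fix a finite set of moves, closed under reversal, whose displacements generate the group $\Lambda$. Write $u\sim u'$ iff a sequence of available moves leads from $u$ to $u'$. This is an equivalence relation. A sequence that can be performed from $u$ can also be performed from every larger state.

Connectivity statements like part (i) below are familiar from the theory of lattice walks [6].

**Lemma 3.2** (short connections up to the boundary)

(i) *There is $R$ such that $u\sim u'$ whenever $Bu=Bu'$ and all coordinates of $u$ and $u'$ are at least $R$.*

*Let $U$ be the set of states equivalent to a state with all coordinates at least $R$.*

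(ii) *There is $R_1$ such that, if $u\in U$ and a state $u'$ satisfies $u'_i\ge\min\{u_i,R_1\}$ for all $i$, then $u'\in U$.*

(iii) *For each $z\in\Lambda$ there is $l_z$ such that any two states $u,u+z\in U$ are joined by at most $l_z$ moves.*

*Proof* (i) Let $z^1,\dots,z^n$ be a basis of $\Lambda$. Each $\pm z^i$ is a sum of displacements. Hence there is $R_0$ such that $v\sim v\pm z^i$ whenever all coordinates of $v$ are at least $R_0$.

Write $u'-u=\sum_ik_iz^i$ and follow the points $u+\sum_i\lfloor\theta k_i\rfloor z^i$ as $\theta$ runs from $0$ to $1$, changing one coefficient at a time. All points visited are within $2\sum_i|z^i|$ of the segment $[u,u']$. So $R:=R_0+2\sum_i|z^i|$ suffices.

(ii) The set $U$ is upward closed. By Dickson's lemma, the coordinates of its minimal elements have a bound $R_1$. A minimal element below $u$ is then also below $u'$.

(iii) The set of states $u$ with $u+z\ge0$ and $u\sim u+z$ has finitely many minimal elements. Choose a connecting sequence for each, and let $l_z$ bound their lengths. If $u,u+z\in U$, then $u\sim u+z$ by (i). The sequence chosen for a minimal element below $u$ joins them. □

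We call the states outside $U$ *gridlocked*. Each has a coordinate smaller than $R$.

## 4 Approximations of Variational Inequalities

Let $b^N\in B\mathbb Z^I$ satisfy $b^N/N\to b$, and put $\Omega^N:=\{u\in U\mid Bu=b^N\}$. If $x\in X$ is strictly positive, the equation $Bu=b^N$ has a real solution within $o(N)$ of $Nx$. It also has such an integer solution, because $\Lambda$ spans $\ker B$. Hence $\Omega^N/N$ converges to $X$ in the Painlevé–Kuratowski sense. By Lemma 3.2(i), $\Omega^N$ is a single equivalence class.

**Definition 4.1** (lattice approximations) Let $u^N(\cdot)$ be the Markov chain on $\Omega^N$ that performs each available move $\nu$ at rate $Nq^N(u,\nu)$. The chains $x^N:=u^N/N$ form a *lattice approximation* of $(\mathrm{VI}(g,X))$ iff all $q^N(u,\nu)$ lie in a fixed compact subset of $(0,\infty)$ and, for some $\eta_N\to0$ and all available pairs $(u,\nu)$,
$$\Big|\log\frac{q^N(u,\nu)}{q^N(u+\delta_\nu,\bar\nu)}+\langle g(u/N),\delta_\nu\rangle\Big|\le\eta_N.\tag{2}$$

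Fix such an approximation for the rest of this section. Enlarge $\eta_N$ so that $\eta_N\ge1/N+|b^N/N-b|$, and put
$$\varepsilon_N:=\eta_N+N^{-1}\log N.$$
Hoffman's bound gives
$$\operatorname{dist}(u/N,X)\le C\eta_N\qquad(u\in\Omega^N).\tag{3}$$

Let $\mu$ be a probability law on $\Omega^N$, and write $x=u/N$ inside expectations. For an available pair $(u,\nu)$, abbreviate
$$u':=u+\delta_\nu,\quad q:=q^N(u,\nu),\quad q':=q^N(u',\bar\nu),\quad f:=\mu(u)q,\quad f':=\mu(u')q'.$$
The *dissipation* of $\mu$ is the sum over all available pairs
$$D(\mu):=\sum_{(u,\nu)}\big(\sqrt f-\sqrt{f'}\big)^2.$$

**Lemma 4.1** (balance along lattice vectors) *Let $z\in\Lambda$ and $\psi:=\sqrt\mu$. For $u,u+z\in\Omega^N$, put*
$$\xi_z(u):=\psi(u+z)-e^{-\langle g(u/N),z\rangle/2}\psi(u).$$
*Then $\sum_u\xi_z(u)^2\le C(D(\mu)+\eta_N^2)$, where $C$ depends on $z$ but not on $\mu$.*

*Proof* For one move,
$$\psi(u')=\sqrt{q/q'}\,\psi(u)-(\sqrt f-\sqrt{f'})/\sqrt{q'}.$$
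Iterate this identity along a sequence of at most $l_z$ moves from $u$ to $u+z$. By (2) and the Lipschitz property of $g$, the product of the factors $\sqrt{q/q'}$ is $e^{-\langle g(u/N),z\rangle/2}+O(\eta_N)$. Therefore
$$\xi_z(u)^2\le C\eta_N^2\mu(u)+C\sum(\sqrt f-\sqrt{f'})^2,$$
with the sum taken along the sequence. A given pair occurs only in sequences starting within a bounded distance of it, hence a bounded number of times. Now sum over $u$. □

Away from the solutions, some feasible lattice direction lowers the cost. By Lemma 4.1, a law of small dissipation must grow geometrically in that direction, so it cannot put much mass there. The next result makes this precise.

**Proposition 4.1** (error bound in terms of dissipation) *For every law $\mu$ on $\Omega^N$,*
$$\mathbb E_\mu r(x)\le C\big(D(\mu)+\eta_N\big).\tag{4}$$

*Proof* Fix $z\in Z$, and put
$$\chi(u):=\Big(\varphi_z(u/N)-\frac{R_1+1}N\Big)_+,\qquad\kappa(u):=\kappa_z(u/N).$$
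Suppose that $u\in\Omega^N$ and $\chi(u)>0$. Then $u_i\ge(R_1+1)|z_i|$, and so $u_i+z_i\ge R_1$, whenever $z_i<0$. Lemma 3.2(ii) shows that $u+z\in\Omega^N$. Moreover, $\kappa(u)=-\langle g(u/N),z\rangle>0$, and $e^{\kappa/2}\ge1+\kappa/2$ yields
$$\tfrac12\kappa(u)\psi(u)\le\psi(u+z)-\psi(u)+|\xi_z(u)|.$$
Multiply by $\chi(u)\psi(u)$ and sum over these $u$. Since $2\psi(u)\psi(u+z)\le\mu(u)+\mu(u+z)$, we obtain
$$\tfrac12\sum\chi\kappa\mu\le\tfrac12\sum\chi(u)\big(\mu(u+z)-\mu(u)\big)+\tfrac14\sum\chi^2\mu+\sum\xi_z^2.$$
The first sum on the right is at most $C/N$, because $\chi(u)\le\chi(u+z)+C/N$ and translation by $z$ is injective. The second term is absorbed on the left, because $\chi\le\kappa$. Lemma 4.1 bounds the third. Thus $\sum\chi\kappa\mu\le C(D(\mu)+\eta_N)$.

Replacing $\chi$ by $\varphi_z$ adds at most $C/N$. Summation over $z\in Z$ proves (4). □

Let $\mu_\tau$ be the law of $u^N(\tau)$ and $D_\tau:=D(\mu_\tau)$. For a function $V$ with Lipschitz gradient, define
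$$\mathcal F(\tau):=\mathbb EV(x^N(\tau))+\frac1N\sum_u\mu_\tau(u)\log\mu_\tau(u).$$
As $\Omega^N$ has at most $(CN)^{|I|}$ elements,
$$0\le\mathbb EV(x^N(\tau))-\mathcal F(\tau)\le CN^{-1}\log N.\tag{5}$$

**Lemma 4.2** (entropy inequality) *For $\tau>0$,*
$$\mathcal F'(\tau)\le-D_\tau+C\,\mathbb E\big|(g-\nabla V)(x^N(\tau))\big|^2+C\eta_N^2.\tag{6}$$
*The constant depends on $V$ only through the Lipschitz constant of $\nabla V$.*

*Proof* By irreducibility, $\mu_\tau>0$. Put $h(u):=NV(u/N)+\log\mu_\tau(u)$. The forward equation and the involution $(u,\nu)\mapsto(u',\bar\nu)$ give
$$\mathcal F'=-\tfrac12\sum_{(u,\nu)}(f-f')\big(h(u)-h(u')\big).$$
By (2),
$$h(u)-h(u')=\log(f/f')+\langle(g-\nabla V)(u/N),\delta_\nu\rangle+O(\eta_N).$$
Put $\omega:=|g-\nabla V|+\eta_N$. The inequality $(f-f')\log(f/f')\ge4(\sqrt f-\sqrt{f'})^2$ gives
$$\mathcal F'\le-2D_\tau+C\sum|f-f'|\,\omega(u/N).$$
Since $\omega$ is Lipschitz and the rates $q$ are bounded, the Cauchy–Schwarz inequality bounds the last sum by $C\sqrt{D_\tau}\,(\mathbb E\omega^2+N^{-2})^{1/2}$. Young's inequality completes the proof. □

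**Theorem 4.1** (persistent points are exactly the solutions) *For any lattice approximation of $(\mathrm{VI}(g,X))$ and $H\in X$, the following are equivalent:*

(a) *$H$ solves $(\mathrm{VI}(g,X))$;*

(b) *$H$ is strongly persistent;*

(c) *$H$ is weakly persistent.*

*More precisely, for all $H\in X$, $T>0$, and initial laws,*
$$G(H)^2\le C(1+1/T)(\sigma_N+\varepsilon_N).\tag{7}$$
*If $H$ is a solution, then*
$$\mathbb E|x^N(\tau)-H|^2\le Ce^{C\tau}\big(\mathbb E|x^N(0)-H|+\varepsilon_N\big).\tag{8}$$

*Proof* Take $V(x):=\langle g(H),x-H\rangle+|x-H|^2$. Both $|V(x)|$ and $|g(x)-\nabla V(x)|$ are at most $C|x-H|$. Integrating (6) and using (5), we get
$$\mathbb EV(x^N(T))+\int_0^TD_\tau\,d\tau\le C\big(\mathbb E|x^N(0)-H|+\varepsilon_N\big)+C\int_0^T\big(\mathbb E|x^N(\tau)-H|^2+\eta_N^2\big)d\tau.\tag{9}$$

If $H$ is a solution, (3) gives $V(x)\ge|x-H|^2-C\eta_N$ on $\Omega^N/N$. Gronwall's lemma then turns (9) into (8). Since $\Omega^N/N$ converges to $X$, (a) implies (b). Clearly (b) implies (c).

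For arbitrary $H$, we have $\mathbb EV(x^N(T))\ge-C\sigma_N$. Hence (9) gives
$$\int_0^TD_\tau\,d\tau\le C(1+T)(\sigma_N+\varepsilon_N).$$
By (4) and the Lipschitz property of $r$, we have $r(H)\le C(D_\tau+\eta_N+\sigma_N)$ for $\tau\le T$. Averaging over $\tau$ and applying Lemma 3.1 proves (7). So (c) implies (a). □

**Theorem 4.2** (rates of convergence for gradient maps) *Let $g=\nabla V$, $V_*:=\min_XV$, and $S:=\operatorname{argmin}_XV$. The following bounds hold for all initial laws on $\Omega^N$ and all $T,\tau>0$.*

(i) $\frac1T\int_0^T\mathbb E\,G(x^N(\tau))^2d\tau\le C(1/T+\eta_N)$.

(ii) *If $V$ is convex, then $\mathbb EV(x^N(\tau))-V_*\le C(1/\tau+\sqrt{\varepsilon_N})$.*

(iii) *If $V$ is convex and has quadratic growth, i.e., $\operatorname{dist}(\cdot,S)^2\le C(V-V_*)$ on $X$, then*
$$\mathbb E\operatorname{dist}(x^N(\tau),S)^2\le C(e^{-\gamma\tau}+\varepsilon_N).$$

*Proof* Put $Y:=\mathcal F-V_*$. By (4) and (6),
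$$Y'\le-\gamma\,\mathbb Er(x^N(\tau))+C\eta_N.\tag{10}$$

(i) Since $Y$ is bounded, it suffices to integrate (10) and use Lemma 3.1.

(ii) Convexity gives $V-V_*\le G\le C\sqrt r$ on $X$. By (3), $V-V_*\le C\sqrt{r+\eta_N}$ on $\Omega^N/N$. From (5), (10), and Jensen's inequality, $Y'\le-\gamma Y^2+C\eta_N$ wherever $Y\ge0$. Comparison with the supersolution $1/(\gamma\tau)+\sqrt{C\eta_N/\gamma}$, followed by (5), proves the claim.

(iii) For $x\in X$, apply (1) with $y$ a nearest point of $S$. Convexity and quadratic growth give
$$V-V_*\le r+C\sqrt{(V-V_*)\,r},$$
so $V-V_*\le Cr$ on $X$. By (3), on $\Omega^N/N$ we have
$$V-V_*\le C(r+\eta_N),\qquad\operatorname{dist}(\cdot,S)^2\le C(V-V_*)+C\eta_N.$$
The first bound, (5), and (10) give $Y'\le-\gamma Y+C\eta_N$. Integrate, then apply (5) and the second bound. □

The chains also reveal the multipliers. Let $H$ be a solution and $J:=\{i\mid H_i=0\}$. By linear programming duality, there is a multiplier $\pi\in\mathbb R^J_+$ with $\langle g(H),z\rangle=\langle\pi,z_J\rangle$ for all $z\in\ker B$. The following statement extends Kelly's formula [14] to maps without a potential.

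**Proposition 4.2** (multipliers as vacancy probabilities) *Let $H,J,\pi$ be as above. Assume that no state with $Bu=b^N$ is gridlocked and that $\mathbb E|x^N(0)-H|\to0$. Then, for all $T>0$ and $z\in\Lambda$ with $z_J\ge0$,*
$$\int_0^T\Big|\mathbb P\big(u^N_J(\tau)\ge z_J\big)-e^{-\langle\pi,z_J\rangle}\Big|\,d\tau\to0.$$

*Proof* By (8) and (9), $\sigma_N\to0$ and $\int_0^TD_\tau\,d\tau\to0$. Put $\alpha:=\frac12\min_{i\notin J}H_i$ and $O:=\{u\in\Omega^N\mid|u/N-H|<\alpha\}$.

For large $N$, the set $O+z$ lies in $\{u\in\Omega^N\mid u_J\ge z_J\}$ and contains all its states with $|u/N-H|<\alpha/2$. Hence the probability in question is $\sum_{u\in O}\mu_\tau(u+z)+o(1)$, uniformly on $[0,T]$. By Lemma 4.1, this sum differs by at most $C(D_\tau+\eta_N^2)^{1/2}$ from
$$\sum_{u\in O}e^{-\langle g(u/N),z\rangle}\mu_\tau(u)=e^{-\langle\pi,z_J\rangle}+o(1).$$
Integration over $\tau$ finishes the proof. □

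## 5 Approximations of Traffic Networks with Arc Capacity Constraints

### 5.1 Traffic Networks and Rerouting Rules

Let $W$ be the set of origin-destination (O/D) pairs. Pair $w$ has demand $d_w>0$ and a finite set $P_w$ of paths. Let $P$ be the disjoint union of these sets and $m:=|P|$. Let $L_0$ be the set of arcs having a finite capacity $c_\ell>0$, and let $A$ be the incidence matrix of these arcs and the paths. The feasible flows form the set
$$K:=\Big\{F\in\mathbb R^m_+\ \Big|\ AF\le c,\ \sum_{p\in P_w}F_p=d_w\text{ for all }w\in W\Big\}.$$
Our standing assumption is

(S) the cost map $t:\mathbb R^m_+\to\mathbb R^m$ is Lipschitz, and $AF<c$ for some $F\in K$.

A path is *saturated* iff one of its arcs is filled to capacity. A path with no arc in $L_0$ is a *bypass*. As in [5,9,17], $H\in K$ is an *equilibrium flow* iff, for all $w$ and $j,k\in P_w$,
$$t_k(H)<t_j(H)\ \Longrightarrow\ H_j=0\text{ or }k\text{ is saturated}.$$

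The $N$th approximating network has integer demands $d^N$, integer capacities $c^N$, and costs $t^N$. We assume that $d^N/N\to d$, $c^N/N\to c$, and $t^N\to t$ uniformly on bounded sets. Its state $u$, indexed by $I:=P\cup L_0$, lists the users on each path and the vacancies on each arc. The flow is $F^N:=u_P/N$.

For distinct $j,k\in P_w$, the move of one user from $j$ to $k$ is
$$\nu^-=(e_j,Ae_k),\qquad\nu^+=(e_k,Ae_j),$$
where $e_p$ is a unit vector. It is available exactly when $j$ is used and $k$ is not saturated. The matrix $B$ expresses the demand equations and the identities "flow plus vacancy equals capacity". The displacements generate $\Lambda$, and $X=\{(F,c-AF)\mid F\in K\}$ contains a positive vector by (S). So Sect. 3 applies. We identify $X$ with $K$ and always start in $\Omega^N$.

**Definition 5.1** (rerouting rules) A *rule* is a Lipschitz function $a:\mathbb R\to(0,1]$ with $a(s)>a(-s)$ for $s>0$. Its *log-odds* and *distortion* are
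$$\rho(s):=\log\frac{a(s)}{a(-s)},\qquad\Gamma(a):=\sup_{s,s'>0}\frac{\rho(s)/s}{\rho(s')/s'}\in[1,+\infty].$$
The rule is of *logit type* iff $\rho(s)=\beta s$ for some $\beta>0$, that is, iff $\Gamma(a)=1$. The *rerouting process* performs each available move from $j$ to $k$ at rate
$$N\,a\big(t^N_j(F^N)-t^N_k(F^N)\big).\tag{11}$$

Thus each ordered pair of alternative paths is compared at rate $N$, and a unit of time allows a bounded mean number of moves per user. The logit rule $1/(1+e^{-\beta s})$ and the Metropolis rule $\min\{1,e^{\beta s}\}$ are of logit type. If instead $a$ vanished exactly on $(-\infty,0]$, the absorbing states would be precisely the equilibrium flows of the $N$th network.

*Remark 5.1* If every O/D pair has a bypass, all users can move to their bypasses. Then all feasible states are equivalent, and none is gridlocked for large $N$. In general, gridlock must be excluded. In the Braess network with unit demand and unit capacities, (S) holds, but the flow along the zigzag path saturates all three paths and permits no move.

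*Example 5.1* (a grid with two extreme equilibria) Place an arc of capacity $1$ at each point of a grid with $n$ rows and $n'$ columns. Join these arcs by uncapacitated arcs directed rightwards and downwards. All of these arcs have cost zero. Each row and each column defines an O/D pair with unit demand, for which it is the only path through the grid. Each row pair also has a bypass of constant cost $s>0$, and each column pair has one of cost $s'>0$. Assumption (S) holds.

The grid flows $y_i,y'_j\ge0$ of the rows and columns are constrained by $y_i+y_j'\le1$. Let $H^{\rm row}$ be given by $y\equiv1$, $y'\equiv0$, and $H^{\rm col}$ by $y\equiv0$, $y'\equiv1$. Both are equilibrium flows. Their total costs are $n's'$ and $ns$, respectively.

For weights $\alpha,\alpha'>0$ and $\bar y:=\max_iy_i$,
$$\alpha\sum_iy_i+\alpha'\sum_jy'_j\le\alpha n\bar y+\alpha'n'(1-\bar y).\tag{12}$$
Hence the left side has the unique maximizer $H^{\rm row}$ if $\alpha n>\alpha'n'$, and $H^{\rm col}$ if $\alpha n<\alpha'n'$.

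### 5.2 Selection of Equilibrium Flows

**Theorem 5.1** (rules that select the variational inequality) *For a rule $a$ and the rerouting process (11) on non-gridlocked states, the following are equivalent:*

(a) *$a$ is of logit type;*

(b) *for every network satisfying* (S) *and all approximating data, the weakly persistent flows, the strongly persistent flows, and the solutions of $(\mathrm{VI}(t,K))$ coincide;*

(c) *for every network with constant arc costs satisfying* (S) *and all approximating data, each strongly persistent flow solves $(\mathrm{VI}(t,K))$.*

*Moreover, if $1<\Gamma'<\Gamma(a)$, there is a network as in* (c) *whose only persistent flow costs more than $\Gamma'$ times as much as the unique solution of $(\mathrm{VI}(t,K))$.*

*Proof* Assume (a). The cost differences are bounded, so the factors $a(\cdot)$ in (11) are bounded away from zero, and $\log a$ is Lipschitz on the relevant interval. Let $\eta_N$ be a sufficiently large constant multiple of
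$$1/N+|d^N/N-d|+|c^N/N-c|+\sup|t^N-t|,$$
where the supremum is over a bounded set containing all the flows. Up to an error $\eta_N$, the logarithm of the ratio between the rates of a move from $j$ to $k$ and of its reverse is
$$\rho(t_j(F)-t_k(F))=-\langle\beta t(F),e_k-e_j\rangle.$$
Thus (2) holds with $g=(\beta t,0)$, and Theorem 4.1 gives (b). Clearly (b) implies (c).

It remains to prove the last assertion, which also shows that (c) implies (a). Choose $s,s'>0$ and then positive integers $n,n'$ such that
$$\Gamma'\frac s{s'}<\frac{n'}n<\frac{\rho(s)}{\rho(s')}.$$
Consider Example 5.1 with $d^N=Nd$, $c^N=Nc$, and $t^N=t$. Each O/D pair has two paths, and $\rho$ is odd. Therefore (2) holds for the constant map $g$ equal to $\rho(s)$ on the row bypasses, $\rho(s')$ on the column bypasses, and zero elsewhere.

By Theorem 4.1, the persistent flows maximize the left side of (12) with weights $\rho(s),\rho(s')$. So $H^{\rm row}$ is the only one. The solutions of $(\mathrm{VI}(t,K))$ maximize it with weights $s,s'$, so $H^{\rm col}$ is the only solution. The ratio of their costs is $n's'/(ns)>\Gamma'$. □

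*Remark 5.2* (i) The set in (b) does not depend on $\beta$. Hence arbitrarily rare logit mistakes remove every equilibrium flow that does not solve the inequality, and (7) quantifies the departure.

(ii) If $a$ is the distribution function of a centered normal law (a probit rule), then $\rho$ grows quadratically. If $a$ is bounded away from zero, then $\rho$ is bounded. In both cases $\Gamma(a)=+\infty$, however small the noise.

(iii) Suppose that $a$ is of logit type, each pair has a bypass, and the process starts near a solution at which the restriction $\Lambda\to\mathbb Z^J$ is onto. Let $\pi_\ell$ be the capacity multiplier of a saturated arc $\ell$ in $(\mathrm{VI}(t,K))$. By Proposition 4.2, the time-averaged probability of a vacancy on $\ell$ tends to $e^{-\beta\pi_\ell}$. Thus the multiplier measures how often the arc is full.

**Theorem 5.2** (convergence and efficiency for separable costs) *Assume* (S)*, a rule of logit type, and a non-gridlocked start. Let path costs be sums of arc costs, each a nondecreasing Lipschitz function of the flow on its arc. Let $V$ be the Beckmann potential, i.e., the sum of the primitives of the arc costs, and let $S$ be the solution set of $(\mathrm{VI}(t,K))$.*

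(i) $\mathbb EV(F^N(\tau))-\min_KV\le C(1/\tau+\sqrt{\varepsilon_N})$.

(ii) *If each arc cost is constant or strongly increasing, then*
$$\mathbb E\operatorname{dist}(F^N(\tau),S)^2\le C(e^{-\gamma\tau}+\varepsilon_N).$$

(iii) *If the arc costs are affine with nonnegative coefficients, then*
$$\mathbb E\langle t(F^N(\tau)),F^N(\tau)\rangle\le\tfrac43\min_{F\in K}\langle t(F),F\rangle+C(e^{-\gamma\tau}+\sqrt{\varepsilon_N}).$$

*Proof* (i) The function $V$ is convex and $\nabla V=t$. Apply Theorem 4.2(ii) to $\beta V$.

(ii) By Theorem 4.2(iii), it suffices to check quadratic growth. Write $V(F)=V_0(MF)+\langle v,F\rangle$, where $MF$ lists the flows on arcs of nonconstant cost and $V_0$ is strongly convex. Fix $H\in S$ and, for $F\in K$, put $\Delta:=V(F)-V(H)$.

Strong convexity and the optimality of $H$ give $|M(F-H)|^2\le C\Delta$. Consequently,
$$|\langle v,F-H\rangle|\le\Delta+C|M(F-H)|\le C\sqrt\Delta.$$
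Thus $S$ is the subset of $K$ on which $M(F-H)$ and $\langle v,F-H\rangle$ vanish. Hoffman's bound yields $\operatorname{dist}(F,S)^2\le C\Delta$.

(iii) By [5], every $H\in S$ satisfies $\langle t(H),H\rangle\le\frac43\min_{F\in K}\langle t(F),F\rangle$. The total cost is Lipschitz, so (ii) gives the claim. □

We now return to the model of [9]. It has a nonempty-compact-valued cost map $\mathcal T$, demands $d_w(H)$, a tolerance $\vartheta(H)\ge0$, and the constraint map
$$\mathcal K(H):=\Big\{F\ge0\ \Big|\ AF\le c,\ \Big|\sum_{p\in P_w}F_p-d_w(H)\Big|\le\vartheta(H)\text{ for all }w\Big\}.$$
A flow $H\in\mathcal K(H)$ solves the strong quasi-variational inequality (sQVI) iff some $\bar t\in\mathcal T(H)$ satisfies $\langle\bar t,F-H\rangle\ge0$ for all $F\in\mathcal K(H)$. In the weak problem (wQVI), $\bar t$ may depend on $F$.

Let $\mathcal N_H$ be the network with the fixed demands $d_w(H)+\vartheta(H)$. If $\vartheta(H)>0$, give each pair an extra path consisting of a private arc of cost zero and capacity $2\vartheta(H)$. Dropping the extra coordinates identifies the feasible flows of $\mathcal N_H$ with $\mathcal K(H)$.

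**Corollary 5.1** (set-valued quasi-variational inequalities) *Let $H\in\mathcal K(H)$, and let the rule be of logit type. Assume that $\mathcal N_H$ has positive demands and a flow satisfying all capacities strictly. Then $H$ solves* (sQVI) *if and only if it is persistent in $\mathcal N_H$ for some Lipschitz cost map $t$ with $t(H)\in\mathcal T(H)$. The same holds for* (wQVI) *with $\operatorname{conv}\mathcal T(H)$ in place of $\mathcal T(H)$.*

*Proof* By Theorem 5.1, persistence means that $\langle t(H),F-H\rangle\ge0$ on $\mathcal K(H)$. Constant maps realize every value of $t(H)$, which proves the first statement. For the second, apply the minimax theorem to $\langle\bar t,F-H\rangle$ on the compact convex sets $\operatorname{conv}\mathcal T(H)$ and $\mathcal K(H)$. □

### 5.3 Users with Individual Clocks

In a standard variant [21], every user examines every alternative path at rate one. Then (11) becomes
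$$u_j\,a\big(t^N_j(F^N)-t^N_k(F^N)\big).\tag{13}$$
These rates degenerate on nearly empty paths, so we first show that such states are avoided.

**Lemma 5.1** (all paths remain in use) *Assume* (S)*, that each O/D pair has a bypass, and that the rates are (13). For every $\tau_0>0$ and all sufficiently small $\alpha>0$, there are $C,\gamma$ such that, from every feasible initial state,*
$$\mathbb P\Big(\min_pF^N_p(\tau)<\alpha\text{ for some }\tau\in[\tau_0,N]\Big)\le Ce^{-\gamma N}.$$
*If $\min_pF^N_p(0)\ge4\alpha$, the interval can be replaced by $[0,N]$.*

*Proof* For a large constant $M$, represent the process as a discrete chain whose steps occur at Poisson rate $MN$. An available move out of $j$ then has probability between $a_0u_j/(MN)$ and $u_j/(MN)$, where $a_0>0$.

Call a path *heavy* iff it carries at least $\alpha_0N$ users. Fix $\alpha_0>0$ so small that every O/D pair has a heavy path and every saturated arc lies on one. Put $l:=|L_0|+1$ and $\zeta:=(a_0\alpha_0/M)^l$.

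Fix $p\in P_w$ and suppose that $u_p\le4\alpha N<\alpha_0N$. While an arc of $p$ is saturated, move a user from a heavy path through that arc to the user's bypass. Then move a user from a heavy path of $P_w$ to $p$. This takes at most $l$ moves. So a block of $l$ steps contains an entry into $p$ with probability at least $\zeta$. The expected number of exits from $p$ in the block is at most $lm(4\alpha N+l)/(MN)$. For small $\alpha$, the increment $\Delta$ of $u_p$ therefore satisfies $\mathbb E\Delta\ge\zeta/2$ and $|\Delta|\le l$. With $\theta:=\zeta/(4l^2)$, this gives
$$\mathbb Ee^{-\theta\Delta}\le1-\theta\zeta/4.$$

If instead $u_p>4\alpha N$, then $e^{-\theta u_p}\le Ce^{-4\theta\alpha N}$ at the end of the block. By induction, after $i$ blocks,
$$\mathbb Ee^{-\theta u_p}\le(1-\theta\zeta/4)^ie^{-\theta u_p(0)}+Ce^{-4\theta\alpha N}.$$
Markov's inequality gives $\mathbb P(u_p<2\alpha N)\le Ce^{-2\theta\alpha N}$ for $i\ge16\alpha N/\zeta$. The same bound holds for all $i$ if $u_p(0)\ge4\alpha N$.

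Take $\alpha$ so small that $16\alpha l/\zeta<M\tau_0/2$. Outside an event of exponentially small probability, at least $M\tau_0N/2$ steps occur before time $\tau_0$, and at most $2MN^2$ occur before time $N$. A union bound over paths and blocks completes the proof, since $u_p$ changes by at most $l$ within a block. □

The limit problem is now the entropy-regularized inequality of logit assignment [10], whose capacitated version is usually justified by queueing delays [2].

**Theorem 5.3** (selection with individual clocks) *Assume* (S)*, that each O/D pair has a bypass, and that the rates are (13) with $\rho(s)=\beta s$.*

(i) *A flow $H\in K$ is weakly persistent if and only if it is strongly persistent, if and only if $H>0$ and*
$$\langle t(H)+\beta^{-1}\log H,\,F-H\rangle\ge0\quad\text{for all }F\in K,\tag{14}$$
*where the logarithm is taken coordinatewise. Every such flow is an $\varepsilon$-solution of $(\mathrm{VI}(t,K))$ with $\varepsilon=\beta^{-1}\sum_wd_w\log|P_w|$.*

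(ii) *If $t=\nabla V$ with $V$ convex, then (14) has a unique solution $H^\beta$. From every feasible initial state and for all $\tau\ge0$,*
$$\mathbb E|F^N(\tau)-H^\beta|^2\le C(e^{-\gamma\tau}+\varepsilon_N).$$

*Proof* For $\alpha>0$, replace $u_j$ in (13) by $\max\{u_j,\alpha N\}$. The computation in Theorem 5.1 shows that this modified process is a lattice approximation for the Lipschitz map with path coordinates
$$g^\alpha_p(F):=\beta t_p(F)+\log\max\{F_p,\alpha\}$$
and zero vacancy coordinates. The original and modified processes can be coupled to agree as long as $\min_pF_p^N\ge\alpha$.

(i) Lemma 5.1 with $\tau_0=T$ shows that every weakly persistent flow is positive. For $H>0$, choose a sufficiently small $\alpha<\frac15\min_pH_p$. If $F^N(0)\to H$ in probability, the second part of the lemma shows that the two processes agree on any fixed time interval with probability tending to one. So each type of persistence holds for one process iff it holds for the other. Theorem 4.1 gives the equivalences.

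Put $\mathcal E(F):=\sum_pF_p\log F_p$. Since $\sum_p(F_p-H_p)=0$, convexity gives
$$\langle\log H,F-H\rangle\le\mathcal E(F)-\mathcal E(H)\le\sum_wd_w\log|P_w|.$$
Inserting this into (14) proves the last claim.

(ii) The strictly convex function $\beta V+\mathcal E$ has a unique minimizer $H^\beta$ on $K$. It is positive, because $K$ contains a positive flow and $s\log s$ has slope $-\infty$ at zero. Hence it is the unique solution of (14).

Take a small $\alpha<\min_pH_p^\beta$. The map $g^\alpha$ has a convex potential that is minimized on $K$ at $H^\beta$ and is strongly convex near that point. This potential therefore has quadratic growth on the compact set $K$.

For $1\le\tau\le N$, start the coupling at time $1$. Lemma 5.1 and Theorem 4.2(iii) give the required bound, since $e^{-\gamma N}\le C\varepsilon_N$. For $\tau>N$, apply this bound from time $\tau-N$, using the Markov property. For $\tau<1$, enlarge $C$. □

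## 6 Concluding Remarks

With arc capacities, the variational inequality is only a sufficient condition for a Wardrop equilibrium. Under (S) and away from gridlock, it is a necessary and sufficient condition for persistence under the rerouting process (11) with a logit-type rule. No other rule in the sense of Definition 5.1 has this property in all networks. The convergence theory of [9] thus concerns a class of flows that has a behavioral description requiring neither tolls nor queues.

Three restrictions remain. First, for costs without a potential we characterize the persistent flows, but we do not prove that the process approaches them. Second, the constants depend on the network and on $\beta$, and Dickson's lemma supplies no useful bound on them. Third, in Corollary 5.1 the demands are frozen at the flow being tested, so a process in which they react to the current flow is not covered.
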